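\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Rbias}{\mathrm{R}\mbox{-}\mathrm{Med}\mbox{-}\mathrm{bias}}
\newcommand{\RHull}{\mathrm{Rect}\mbox{-}\mathrm{Hull}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\wh}{\widehat{w}}

\title{The Worst-Case Coverage of Rectangular Hull Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest possible coverage of the rectangular hull of $B$ independent copies of a $d$-dimensional estimator whose coordinates are median unbiased and arbitrarily dependent. Hoel and Scheuer (1961) treated this problem for $d\le7$, assuming that the least favourable distribution does not depend on $B$. We solve it, without that assumption, in every dimension $d=2^k-1$ and for every $B$. The minimum is $\prod_{i=1}^{k}(1-2^{i-B})$. When it is positive, the least favourable distribution of signs is essentially unique and comes from binary projective geometry. In the other dimensions we determine the worst-case miscoverage $\alpha$ up to an error of about $\alpha^2/24$. No bounded region that respects the origin and unit of each coordinate has a better guarantee. Finally, we show that under zero Tukey median bias, independent coordinates are asymptotically least favourable instead.
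\end{abstract}

\section{Introduction}
One of the simplest confidence regions for a vector $\theta_0\in\mathbb{R}^d$ is the smallest axis-parallel box containing $B$ independent estimates of it. This rectangular hull is a multivariate version of the HulC of \cite{hulc}. It requires no rate of convergence, limiting distribution, or covariance estimate. If each coordinate of the estimator is median unbiased, then each side of the box misses its target with probability at most $p=2^{1-B}$. The joint coverage depends on the unknown dependence between the coordinates, so the confidence level of the box is the value of an extremal problem over all such dependence structures.

This problem is much older than the HulC. The union bound gives a coverage of at least $1-dp$, and independent coordinates give $(1-p)^d$. For symmetric boxes around a normal mean, independence is least favourable \citep{sidak}. The same is true of the rectangular hull when $d=2$ \citep{dunn}, but not when $d\ge3$. \cite{hoel} obtained sharp bounds for $d\le7$, under the assumption that the structure of the minimizing distribution does not depend on $B$. The inequality of \cite{hunter} gives $1-dp+(d-1)p^2$ in every dimension, but its gain over the union bound vanishes as $d\to\infty$ with $dp$ fixed. \cite{jain} showed that the coverage is at least $(1-p)^d$ under the much stronger condition of zero orthant median bias, which fails even for correlated normal estimators. Recalling the work of Hoel and Scheuer, they asked for sharp bounds, and for the right confidence region under zero rectilinear (that is, coordinatewise) or Tukey median bias. We are not aware of any earlier sharp positive bound for $d>7$, even an asymptotic one.

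In this paper, we show that the answer is governed by the function
\begin{equation}\label{eq:phi}
\ph(x):=\prod_{i=1}^{\infty}\Big(1-\frac{x}{2^i}\Big)=1-x+\frac{x^2}{3}-\frac{x^3}{21}+\cdots.
\end{equation}
For every $d\le 2^B-1$ the coverage is at least $\ph((d+1)p)/\ph(p)$, and this is attained whenever $d+1$ is a power of two. In these dimensions a single distribution is least favourable for all $B$, so the assumption of Hoel and Scheuer is true there. In high dimensions, $\ph(x)$ replaces both the function $1-x$ of the union bound and the Poisson limit $e^{-x}$ of independent coordinates.

The extremal distribution is classical: it is the usual construction of pairwise independent signs from parities. What is new is the proof that nothing is worse. We reveal the estimators one at a time and follow the coordinates that are not yet covered. The difficulty is that, given the past, these coordinates can be negatively correlated. We control this effect by a Mahalanobis norm whose expectation is at most the dimension, whatever the distribution.

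The article proceeds as follows. In Section~\ref{sec:setup}, we reduce the problem to sign vectors and describe the extremal distribution. In Section~\ref{sec:main}, we state the main theorem, its consequences for inference, and the inequality that drives its proof. In Section~\ref{sec:sym}, we treat symmetric estimators. Section~\ref{sec:disc} records what remains open. The proofs are in the supplement.

\section{Rectilinear median bias and sign vectors}\label{sec:setup}
Let $B\ge2$, and let $\widehat\theta^{(1)},\ldots,\widehat\theta^{(B)}$ be independent copies of an estimator $\widehat\theta\in\mathbb{R}^d$, computed for example on disjoint batches of equal size. Following \cite{jain}, set
\begin{align*}
\RHull_B&:=\bigotimes_{j=1}^d\Big[\min_{b\le B}\widehat\theta^{(b)}_j,\ \max_{b\le B}\widehat\theta^{(b)}_j\Big],\\
\Rbias(\widehat\theta;\theta_0)&:=\Big(\frac12-\min_{j\le d}\min\big\{\P(\widehat\theta_j\ge\theta_{0,j}),\,\P(\widehat\theta_j\le\theta_{0,j})\big\}\Big)_+.
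\end{align*}
The quantity of interest is
\[
C(d,B):=\inf\big\{\P(\theta_0\in\RHull_B):\ \Rbias(\widehat\theta;\theta_0)=0\big\}.
\]

Let $S_j$ be the sign of $\widehat\theta_j-\theta_{0,j}$. If the rectilinear median bias is zero, then ties can be assigned to $\pm1$ at random so that $\E S_j=0$. The hull covers $\theta_0$ whenever every coordinate takes both signs. Conversely, if $S\in\{-1,1\}^d$ has mean zero, then $\theta_0+S$ has zero rectilinear median bias, and its hull covers exactly on this event. Hence
\begin{equation}\label{eq:signs}
C(d,B)=\min_{S\in\{-1,1\}^d,\ \E S=0}\ \P\big(\text{no coordinate is constant in }S^{(1)},\ldots,S^{(B)}\big).
\end{equation}
Multiplying the coordinates of $S$ by independent Uniform$(0,1)$ variables shows that $C(d,B)$ does not change if $\widehat\theta$ is required to have a density.

\paragraph{Example: The projective distribution.}
Write $d=2^k-1+r$ with $0\le r<2^k$. Index the coordinates by the non-zero vectors of a $k$-dimensional subspace $F\subset\mathbb{F}_2^{k+1}$, together with $r$ vectors outside $F$. Take $Z$ uniform on $\mathbb{F}_2^{k+1}$ and set $S_v=(-1)^{v^\top Z}$. When $r=0$, we call this the \emph{projective distribution}. Its coordinates are the points of a binary projective space, and its support is the simplex code.

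Coordinate $v$ is constant if and only if $Mv=0$, where $M$ is the uniform random matrix with the $B-1$ rows $Z^{(b)}-Z^{(1)}$, $b\ge2$. This matrix is injective on $F$ with probability $\prod_{i<k}(1-2^ip)$. Given that it is, the remaining $r$ events $\{Mv=0\}$ are disjoint, and each has probability $p$. The coverage is therefore
\begin{equation}\label{eq:upper}
\overline C(d,B):=(1-rp)\prod_{i=0}^{k-1}(1-2^ip),\qquad p=2^{1-B}.
\end{equation}
This is strictly smaller than $(1-p)^d$ for every $d\ge3$, and it is zero for $d\ge2^B-1$.\hfill$\diamond$

\section{Worst-case coverage of the rectangular hull}\label{sec:main}
The following is our main result.

\begin{theorem}\label{thm:main}
Let $B\ge2$ and $p=2^{1-B}$. If $d\ge2^B-1$, then $C(d,B)=0$. For $d\le2^B-1$, the following statements hold with $x=(d+1)p$.
\begin{enumerate}
\item In every such dimension,
\[
\frac{\ph(x)}{\ph(p)}~\le~C(d,B)~\le~\overline C(d,B)~\le~\frac{\ph(x)+x^2/24}{\ph(p)}.
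\]
\item If $d=2^k-1$, then
\[
C(d,B)=\prod_{i=1}^{k}\big(1-2^{i-B}\big).
\]
\item If $d=2^k-1$ and $B>k$, then the projective distribution is the only minimizer in~\eqref{eq:signs}, up to permutations and sign changes of the coordinates.
\end{enumerate}
\end{theorem}

See Section~\ref{app:main} for a proof. The table below compares these bounds with the two classical expressions.
\begin{center}
\begin{tabular}{rr|cccc}
$d$&$B$&$(1-dp)_+$&$\ph(x)/\ph(p)$&$\overline C(d,B)$&$(1-p)^d$\\\hline
7&3&0&0&0&0.13348\\
7&4&0.12500&0.32813&0.32813&0.39270\\
1023&11&0.00098&0.28907&0.28907&0.36806\\
63&11&0.93848&0.93971&0.93971&0.94030\\
100&12&0.95117&0.95195&0.95203&0.95233
\end{tabular}
\end{center}

Theorem~\ref{thm:main} also has a combinatorial reading. For any $d\le2^B-1$ bisections of a finite set, the proportion of ordered $B$-tuples that are split by all of them is at least $\ph(x)/\ph(p)$. That this proportion is positive for $d<2^B-1$ follows from the covering bound of \cite{schonheim}, and coverings by hyperplanes of finite geometries are classical \citep{gordon}. Theorem~\ref{thm:main} gives the sharp proportion below this threshold when $d+1$ is a power of two.

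\subsection{Consequences for inference}
Algorithm 1 of \cite{jain} randomizes $B$ between two consecutive integers so that the mean of $(1-2^{1-B})^d$ is $1-\alpha$. By~\eqref{eq:upper}, its guarantee does not extend to zero rectilinear median bias for any $d\ge3$. Replacing $(1-p)^d$ by the lower bound of Theorem~\ref{thm:main} gives a procedure that is valid in every dimension. For $d=2^k-1$, its worst-case coverage is exactly $1-\alpha$, because the same distribution is least favourable for both values of $B$. At conventional levels, the gain in guaranteed coverage over the union bound is about $\alpha^2/3$.

The next result (proved in Section~\ref{app:props}) shows that the guarantee is stable under a small median bias.

\begin{proposition}\label{prop:bias}
If $\Rbias(\widehat\theta;\theta_0)\le\eta$, then
\[
\P(\theta_0\in\RHull_B)\ge C(d,B)-d2^{-B}\big\{(1+2\eta)^B-1\big\}.
\]
\end{proposition}

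The calibrated hull is thus asymptotically valid whenever $\eta\log(2d/\alpha)\to0$, with no other restriction on the dimension.

The number $C(d,B)$ also limits other procedures. Call a region $R(\widehat\theta^{(1)},\ldots,\widehat\theta^{(B)})$ \emph{coordinatewise equivariant} if it commutes with every map $\theta\mapsto D\theta+c$, where $D$ is diagonal with positive diagonal entries. This is a natural requirement when the coordinates are measured in unrelated units.

\begin{proposition}\label{prop:maximin}
Suppose that $R$ is coordinatewise equivariant and is a bounded set for every input. Then there is a distribution with zero rectilinear median bias under which $\P(\theta_0\in R)\le C(d,B)$.
\end{proposition}

See Section~\ref{app:props} for a proof. Within this class, the rectangular hull is therefore a right region for rectilinear median bias, and Theorem~\ref{thm:main} describes the highest confidence level that $B$ estimators can provide.

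\subsection{An inequality for the uncovered coordinates}\label{sec:key}
Call a random vector $\eps\in\{-1,1\}^n$ a \emph{configuration} if $\E\eps=0$ and $\P(\eps=\one)>0$, where $\one=(1,\ldots,1)^\top$. We allow $n=0$. Let $V_s(\eps)$ be the probability that every coordinate equals $-1$ in at least one of $s$ independent copies of $\eps$. Given $S^{(1)}=z$, the probability in~\eqref{eq:signs} is $V_{B-1}(\eps)$ with $\eps_j=z_jS_j$. Each further copy removes the coordinates in which it equals $-1$.

Under the projective distribution, a step takes $n$ either to $(n-1)/2$ or to $n$. For uncorrelated coordinates, one can show that this two-point law is extremal by placing a quadratic below $\ph$, as in classical moment problems \citep{karlin}. Negative correlations lower the variance of the step and defeat that argument. To account for them, define
\[
U(\eps):=\one^\top\Sigma^{+}\one,\qquad\Sigma=\E[\eps\eps^\top],
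\]
where $\Sigma^+$ is the Moore--Penrose inverse. This is the reciprocal of a Christoffel function, whose variational description and mean are well known \citep{lasserre}. Three properties make it useful here. It bounds the variance of $\sum_j\eps_j$ from below by $n^2/U$. It can be controlled when coordinates are removed. Finally, its average over the first sign vector is at most $d$.

For $s\ge1$ and a configuration of size $n$, we use the scaled quantities
\begin{equation}\label{eq:scaled}
p=2^{-s},\qquad x=p(n+1),\qquad \nu=p^2n,\qquad\delta=p^2(U-n).
\end{equation}
Define entire functions by $w(x)=-(\ph(x)+\ph'(x))/x$, $G_1=2w/3$, and
\begin{equation}\label{eq:G}
(1-p)G_s(x)=w(x)+\Big(1-\frac{4p}{x}\Big)G_{s-1}(x)+\frac{4p}{x}G_{s-1}(2x),\qquad s\ge2.
\end{equation}
Lemma~\ref{lem:G} shows that $G_s>0$ on $[0,2]$. Set
\[
\lambda_s=\tfrac12\sqrt{G_s(2)},\qquad\Lambda_s(x)=\lambda_s(4-x),\qquad
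H_s(x)=\begin{cases}\sqrt{G_s(x)},&0\le x\le2,\\ \Lambda_s(x),&2\le x\le4,\end{cases}
\]
and let $\rho_s(x)=p(x-2)^2/72$ for $2<x<4$ and $\rho_s(x)=0$ otherwise.

\begin{theorem}\label{thm:key}
For every $s\ge1$, every configuration with $x\le4$, and every $h\ge\Lambda_s(x)$,
\begin{equation}\label{eq:key}
\ph(p)V_s(\eps)~\ge~\ph(x)+\rho_s(x)-h^2\delta-4\nu\big(h-H_s(x)\big)^2.
\end{equation}
Moreover, if $n\ge1$, $x\le1$, and equality holds for $h=H_s(x)$, then $\sum_j\eps_j\in\{-1,n\}$ almost surely.
\end{theorem}

See Sections~\ref{app:lemmas} and~\ref{app:key} for a proof. Theorem~\ref{thm:main} uses only $x\le2$ and $h=H_s(x)$. In that case the correction to $\ph(x)$ is linear in $U-n$, so it can be dropped after averaging over the first sign vector. The remaining features of~\eqref{eq:key} are needed to close the induction on $s$.

\section{Symmetric estimators and Tukey median bias}\label{sec:sym}
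For $k\ge2$, the projective distribution is not invariant under $S\mapsto-S$. The next result shows that some such asymmetry is necessary for the coverage to stay below the Poisson limit.

\begin{theorem}\label{thm:sym}
Suppose that $\P(\widehat\theta_j=\theta_{0,j})=0$ for all $j$, and that $S$ and $-S$ have the same distribution. Set $y=d2^{1-B}$. Then, for every integer $1\le L<B$,
\[
\P(\theta_0\in\RHull_B)~\ge~(1-2^{-L})^{y2^L}-\frac{L(e^y-1-y)}{e(B-L)}.
\]
Consequently, if $B\to\infty$ and $d2^{1-B}\to y_0<\infty$, then the worst-case coverage over this class converges to $e^{-y_0}$.
\end{theorem}

See Section~\ref{app:sym} for a proof. The hypothesis holds for every normal estimator with mean $\theta_0$ and positive variances. It also holds for every absolutely continuous estimator with zero Tukey median bias, because half-space symmetry and angular symmetry coincide for such distributions \citep[Theorem 2.6]{zuo}. For fixed $\alpha$ and $d\to\infty$, the calibration of \cite{jain} is thus asymptotically exact in the worst case over these estimators, even though their orthant median bias need not be small.

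\section{Discussion}\label{sec:disc}
We have found the exact confidence level of the rectangular hull, together with its least favourable distribution, for every number of estimators and every dimension of the form $2^k-1$. The same argument gives a nearly sharp bound in all dimensions.

We have not determined $C(d,B)$ exactly in the remaining dimensions. We conjecture that it always equals $\overline C(d,B)$, which is the linear interpolation in $d$ of the values found here. Theorem~\ref{thm:sym} is sharp only in the limit, and we do not know the exact worst case under symmetry for finite $B$. It would also be of interest to treat boxes formed from order statistics other than the extremes, and estimators that are independent but not identically distributed.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
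\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``The Worst-Case Coverage of Rectangular Hull Confidence Regions''
\end{center}

We use throughout the functional equation
\begin{equation}\label{eq:fe}
\ph(2x)=(1-x)\ph(x).
\end{equation}
With $[i]=2^i-1$ and $[i]!=[1][2]\cdots[i]$, it gives
\begin{equation}\label{eq:series}
\ph(x)=\sum_{i\ge0}\frac{(-x)^i}{[i]!},\qquad
w(x)=\frac{\ph(2x)-\ph(x)-x\ph'(x)}{x^2}=\sum_{i\ge0}\frac{(2^{i+2}-i-3)(-x)^i}{[i+2]!}.
\end{equation}
The numerical values below come from the first few terms of these rapidly convergent series. On $[0,6]$, the series for $\ph^{(4)}$ and $\ph^{(5)}$ alternate with decreasing terms, and $\ph'''(5)<-0.03$. Hence
\begin{equation}\label{eq:derivs}
\ph'''<0,\qquad\ph^{(4)}\ge0,\qquad\ph^{(5)}\le0\qquad\text{on }[0,5].
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
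The upper bound $C\le\overline C$ and the case $d\ge2^B-1$ follow from the example in Section~\ref{sec:setup}.

\paragraph{Parts 1 and 2.}
Let $S$ have mean zero and covariance $\Sigma_S$, and put $s=B-1$. For $z$ in the support of $S$, the configuration $\eps_j=z_jS_j$ has $x=(d+1)p\le2$ and $U=z^\top\Sigma_S^+z$. Apply Theorem~\ref{thm:key} with $h=H_s(x)$ and average over $z$. Because $\E[S^\top\Sigma_S^+S]=\mathrm{rank}(\Sigma_S)\le d$,
\begin{equation}\label{eq:average}
\ph(p)\,\P(\text{no coordinate is constant})\ge\ph(x)-p^2H_s(x)^2\big(\mathrm{rank}(\Sigma_S)-d\big)\ge\ph(x).
\end{equation}
By~\eqref{eq:fe}, $\ph(2^kp)/\ph(p)=\prod_{i<k}(1-2^ip)$, which proves part 2. It also shows that $\ph(p)\overline C(d,B)$ is the linear interpolant of $\ph$ between $a=2^kp$ and $2a$, evaluated at $x$. Since $\ph''\le\ph''(0)=2/3$, the interpolation error is at most $(x-a)(2a-x)/3\le x^2/24$. This proves part 1.

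\paragraph{Part 3.}
Here $x\le1$, and we may assume $k\ge2$. For a minimizer, \eqref{eq:average} forces equality in~\eqref{eq:key} for every $z$ in the support. By Theorem~\ref{thm:key}, distinct support points have inner product $-1$. Now $\E[z^\top S]=0$ gives $\P(S=z)=2^{-k}$. The vectors $(1,z)$ are therefore the rows of a Hadamard matrix of order $2^k$, and $\Sigma_S=I$. In particular, all configurations obtained by removing coordinates have $\delta=0$.

Consider such a configuration with $n\ge1$, $x\le1$, and $\ph(p)V_s=\ph(x)$. By Theorem~\ref{thm:key} and $\E\eps=0$, one step keeps all coordinates with probability $1/(n+1)=p/x$, and otherwise keeps $(n-1)/2$ of them. The new value of $x$ is $2x$ or $x$, respectively. Since
\[
(1-p/x)\ph(x)+(p/x)\ph(2x)=(1-p)\ph(x)\qquad\text{and}\qquad\ph(2p)=(1-p)\ph(p),
\]
equality passes to every configuration that can follow, provided $s\ge2$.

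Take distinct support points $z_1,z_2,z_3$. After $z_1$ and $z_2$, there remain $2^{k-1}-1$ coordinates, and exactly two support points keep all of them. So $z_3$ leaves $2^{k-2}-1$ coordinates, and exactly four support points keep all of these. (For $k=2$, the last statement is trivial.) Let $z_4$ be the fourth. The rows $(1,z_i)$, $i\le4$, agree in $2^{k-2}$ positions. Sum the identity
\[
8\cdot1\{a_1=a_2=a_3=a_4\}=1+\sum_{i<l}a_ia_l+a_1a_2a_3a_4,\qquad a_i\in\{-1,1\},
\]
over all $2^k$ positions. By orthogonality, the last term sums to $2^k$. Thus $z_4=z_1z_2z_3$ coordinatewise. After the sign changes that send $z_1$ to $\one$, the support is a group isomorphic to $\mathbb{F}_2^k$. Its $2^k-1$ coordinates are distinct non-trivial characters, so the distribution is projective.\qed

\section{Proofs of Propositions~\ref{prop:bias} and~\ref{prop:maximin}}\label{app:props}
For Proposition~\ref{prop:bias}, break ties so that $|\P(S_j=1)-1/2|\le\eta$. In each coordinate, flip the more likely sign with a suitable probability to obtain a vector $\widetilde S$ of mean zero. Suppose a coordinate is constant in the copies of $S$ but not in those of $\widetilde S$. Then all $B$ copies took the more likely sign, and at least one was flipped. This has probability at most $(1/2+\eta)^B-2^{-B}$. A union bound and~\eqref{eq:signs} complete the proof.

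For Proposition~\ref{prop:maximin}, take $\widehat\theta=\theta_0+S$, where $S$ minimizes~\eqref{eq:signs}. Suppose all estimators have the same $j$-th coordinate $c$. They are then fixed by every dilation of that coordinate about $c$, and hence so is $R$. Being bounded, $R$ lies in $\{\theta:\theta_j=c\}$. Since $c=\theta_{0,j}\pm1$, it misses $\theta_0$.\qed

\section{Preliminary lemmas for Theorem~\ref{thm:key}}\label{app:lemmas}
We have $\ph(1)=0.288788\ldots$, $\ph(1/2)=2\ph(1)$, and $w(2)=\ph(1)/4=0.072197\ldots$. Set
\[
\wh(x)=\frac{w(2)}{4}(4-x)^2,\qquad m_s=s-\frac23,\qquad g_s=\frac{m_s}{1-2^{-s}}.
\]
The first four values of $g_s$ are $2/3$, $16/9$, $8/3$, and $32/9$.

\begin{lemma}\label{lem:phi}
The following statements hold.
\begin{enumerate}
\item For $0<x<2$, $w(x)\ge\ph(x)/(2(2-x))$.
\item For $0<x\le5/2$ and $|\Delta|\le x$,
\[
\ph(x+\Delta)\ge\ph(x)+\ph'(x)\Delta+w(x)\Delta^2+\kappa\Delta^2(x-\Delta),
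\]
where $\kappa=0.018+0.0109(2-x)$ if $x\le2$, and $\kappa=0.0125$ otherwise.
\item For $0\le y\le1$, $\ph(4+y)\le0.0722y+0.0071y^2$.
\item For $0\le t\le2$, $\ph(2+t)\le-2t\wh(2+t)-t^2(2-t)/72$.
\end{enumerate}
\end{lemma}

\begin{proof}
Logarithmic differentiation of~\eqref{eq:phi} gives $w(x)/\ph(x)=\sum_{i\ge1}2^{-i}/(2^i-x)$, which proves part 1.

For part 2, note that $w(x)$ is the divided difference $\ph[x,x,2x]$. By Newton's formula, equality holds when $\kappa$ is replaced by $-\ph[x,x,2x,x+\Delta]$. By~\eqref{eq:derivs}, this is at least
\[
\kappa_*(x):=-\ph[x,x,2x,2x]=-\frac{3\ph(x)+(3-x)\ph'(x)}{2x^2}.
\]
The Hermite--Genocchi formula expresses $\kappa_*(x)$ as a fixed average of $-\ph'''(ux)/6$ over $u\in[1,2]$. Hence $\kappa_*$ is convex, by~\eqref{eq:derivs}. Now use $\kappa_*(2)=0.01804\ldots$ and $\kappa_*'(2)=-0.01095\ldots$.

Part 3 follows from~\eqref{eq:derivs}, $\ph'(4)=0.07219\ldots$, and $\ph''(4)/2=0.00709\ldots$.

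For part 4, write $\ph(2+t)=-t(2-t)\ph(1/2+t/4)/8$. The function $\ph$ is convex on $[0,1]$, and $\ph'(1/2)=-0.7008\ldots$. Therefore
\[
\ph(1/2+t/4)\ge2\ph(1)-0.1753t\ge(2-t)\ph(1)+t/9.\qedhere
\]
\end{proof}

The next lemma says that $H_s$ is close to a linear function, uniformly in $s$.

\begin{lemma}\label{lem:G}
For every $s\ge1$, the following statements hold.
\begin{enumerate}
\item $0.0629g_s\le G_s(2)\le w(2)g_s$ and $-0.0252g_s\le G_s(4)\le0$.
\item On $[0,2)$, $G_s>0$ and $\lambda_s<-H_s'\le4\lambda_s/3$.
\item On $[2,4]$, $|H_s(x)^2-G_s(x)|\le0.015g_s(x-2)$.
\end{enumerate}
In addition, $\wh\le w\le(49/36)\wh$ on $[0,2]$, and $w(x)\ge\wh(x)-(x-2)/100$ on $[2,4]$.
\end{lemma}

\begin{proof}
For a bounded sequence $v$, write
\[
F_v(x)=\frac12\sum_{i\ge0}v_i\frac{(-x/2)^i}{[i]!},\qquad(\partial v)_i=v_{i+1}-v_i,\qquad\|v\|=\sup_i|v_i|.
\]
By~\eqref{eq:series}, $w=F_u$ with
\[
u_i=1-\frac{i2^{i+1}+1}{[i+1][i+2]};\qquad u\approx(0.66667,\,0.76190,\,0.83810,\,0.89462,\,0.93395,\,0.95988,\,0.97625,\ldots).
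\]
We have $\|\partial^2u\|\le0.02$ and $\|\partial^3u\|\le0.004$. This follows by evaluation for $i\le11$, and from $0<1-u_i<0.001$ for $i\ge12$.

Since $(F_v(2x)-F_v(x))/x=-F_{v+\partial v}(x)/2$, the recursion~\eqref{eq:G} gives $G_s=g_sF_{u^{(s)}}$, where $u^{(1)}=u$ and
\[
m_s(u-u^{(s)})=m_{s-1}(u-u^{(s-1)})+\frac{m_{s-1}}{[s-1]}\,\partial u^{(s-1)}.
\]
Consequently,
\begin{equation}\label{eq:us}
u^{(s)}=u-\frac1{m_s}\sum_{r=1}^{s-1}\frac{m_r}{[r]}\,\partial u^{(r)}.
\end{equation}
The numbers $m_r/[r]$ are $1/3,4/9,1/3,2/9,\ldots$, and they decrease from $r=2$ on. So the total weight $\gamma=m_s^{-1}\sum_{r<s}m_r/[r]$ is at most $1/3$. Induction in~\eqref{eq:us}, using $\|\partial v\|\le2\|v\|$, gives $\|\partial^3u^{(s)}\|\le0.012$ for all $s$. Two more applications of~\eqref{eq:us} give $\|\partial^2u^{(s)}\|\le0.024$ and $\|\partial u^{(s)}-\partial u\|\le0.008$. Therefore
\[
\Gamma:=G_s/g_s=w-\gamma(F_{\partial u}+F_v),\qquad0\le\gamma\le1/3,\qquad\|v\|\le0.008.
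\]
The values that we need, rounded to five decimals in the first two rows, are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
&$f(0)$&$f'(0)$&$f(2)$&$f'(2)$&$f''(2)$&$f(4)$\\\hline
$f=w$&$0.33333$&$-0.19048$&$0.07220$&$-0.07990$&$0.04210$&$-0.01805$\\
$f=F_{\partial u}$&$0.04762$&$-0.01905$&$0.01805$&$-0.01095$&$0.00343$&$0.00226$\\
$f=F_v$, modulus at most&$0.004$&$0.002$&$0.0096$&$0.0037$&$0.001$&$0.0191$
\end{tabular}
\end{center}
They imply part 1, and also
\begin{gather*}
0.005\le-\Gamma'(2)-\Gamma(2)\le0.015,\qquad0.04\le\Gamma''(2)\le0.0422,\\
0<-\Gamma'(0)\le\min\{0.59\,\Gamma(0),\,3\,\Gamma(2)\}.
\end{gather*}
Each inequality is linear in $\gamma$, so only $\gamma=0$ and $\gamma=1/3$ need to be checked.

For $i\ge3$, we have $0.87\le u_i^{(s)}\le1.01$. The series for $\Gamma'''$ thus alternates with decreasing terms on $[0,4]$, and $\Gamma'''\le0$ there. It follows that on $[0,2]$ we have $\Gamma''\ge0.04$, $\Gamma'<0$, and $\Gamma\ge\Gamma(2)>0$.

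Part 2 now amounts to $\Gamma(2)\Gamma<\Gamma'^2\le\frac{16}9\Gamma(2)\Gamma$ on $[0,2)$. Let $\psi_c=\Gamma'^2-c\Gamma$, so that $\psi_c'=\Gamma'(2\Gamma''-c)$. For $c=\Gamma(2)$, the function $\psi_c$ is decreasing and $\psi_c(2)>0$. For $c=\frac{16}9\Gamma(2)$, the derivative can change sign only from negative to positive. The maximum of $\psi_c$ is then at $0$ or $2$, and both values are negative by the bounds above.

For part 3, let $M(x)=\Gamma(2)(4-x)^2/4-\Gamma(x)$. Since $M(2)=0$ and $M'''\ge0$, the function $M(x)/(x-2)$ is convex on $(2,4]$, and
\[
M'(2)+\tfrac12M''(2)(x-2)\le\frac{M(x)}{x-2}\le\max\{M'(2),M(4)/2\}.
\]
Here $0.005\le M'(2)\le0.015$, $M''(2)\ge-0.011$, and $M(4)\le0.0252$. This proves part 3.

Finally, take $s=1$, so that $\Gamma=w$. The right hand side of the last display is then below $0.01$. On $[0,2]$, part 2 gives $\Lambda_1\le H_1\le\frac76\Lambda_1$. These are the remaining claims.
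\end{proof}

We now analyze one step. Fix $s\ge2$ and a configuration $\eps$ with $n\ge1$, and recall~\eqref{eq:scaled}. Let $e$ be an independent copy of $\eps$, and let $\eps'$ be the configuration formed by the coordinates with $e_j=1$. Primes on $n,U,x,\nu,\delta$ refer to $\eps'$ at level $s-1$. Put $W=\ph(p)V_s(\eps)$, $W'=\ph(2p)V_{s-1}(\eps')$, $Y=\sum_je_j$, and $\Delta=p(Y+1)$. Then $|\Delta|\le x$ and
\begin{equation}\label{eq:step}
\E W'=(1-p)W,\qquad x'=x+\Delta,\qquad\nu'=4\nu-2p(x-\Delta)\le2px'.
\end{equation}

The support of $\eps$ lies in the range of $\Sigma$. Hence $\xi(\eps)=\one^\top\Sigma^+\eps$ satisfies $\E[\xi\eps_j]=1$ for all $j$, and $\E\xi^2=U$. Any other random variable with these inner products has $\xi$ as its projection on the span of the $\eps_j$. Thus
\begin{equation}\label{eq:variational}
U=\min\{\E X^2:\ \E[X\eps_j]=1\text{ for all }j\}.
\end{equation}
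The Cauchy--Schwarz inequality gives $U\ge1$ and $U\,\E Y^2\ge n^2$.

For any $s\ge1$ and $n\ge1$, define $\Psi_i=-i\nu\delta/(i\nu+\delta)$ for $i\in\{1,2,4\}$. In terms of $z=-\delta/(2\nu+\delta)\in(-1,1)$,
\begin{equation}\label{eq:Psi}
\Psi_1=\frac{2\nu z}{1-z}~\ge~\Psi_2=2\nu z~\ge~\Psi_4=\frac{4\nu z}{2+z}~\ge~-\delta.
\end{equation}

\begin{lemma}\label{lem:step}
Let $a,\sigma,\tau$ be real numbers, let $\ell=a-\sigma\Delta$, and let $c$ be a function of $e$. Write $w=w(x)$. Suppose that, almost surely,
\begin{equation}\label{eq:hyp1}
W'\ge\ph(x)+\ph'(x)\Delta+(w+\tau)\Delta^2+2p\sigma^2\Delta^2(x-\Delta)-\ell^2\delta'-c,
\end{equation}
and that
\begin{equation}\label{eq:hyp2}
w+\tau\ge4pa\sigma+4\sigma^2\delta.
\end{equation}
Then
\[
(1-p)\big(W-\ph(x)\big)\ge\tau px-\E c+K\Psi_2+J(\Psi_1-\Psi_2),
\]
where $J=w+\tau-4pa\sigma+4\sigma^2\nu\ge0$ and
\[
K=J+(a-2p\sigma)^2=w+\tau+\Big(1-\frac{4p}x\Big)a^2+\frac{4p}x(a-\sigma x)^2.
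\]
\end{lemma}

\begin{proof}
Let $q=p^2(\E Y^2-n)$. Then
\[
q\ge\Psi_1,\qquad\E\Delta=p,\qquad\E\Delta^2=px+q,\qquad\E[\Delta(x-\Delta)]=-q.
\]
Fix $b\in\mathbb{R}$. Given $e$, the variable $X=((2\ell-b)\one+be)^\top\Sigma^+\eps$ satisfies $\E[X\eps_j\mid e]=2\ell$ whenever $e_j=1$. By~\eqref{eq:variational},
\[
4\ell^2U'\le(2\ell-b)^2U+2b(2\ell-b)\xi(e)+b^2e^\top\Sigma^+e.
\]
The coefficient of the last term does not depend on $e$, so we can use $\E[e^\top\Sigma^+e]\le n$. We also have $\E\xi(e)=0$ and $\E[\xi(e)Y]=n$. Multiplying by $p^2$ and averaging gives
\[
\E[\ell^2(\nu'+\delta')]\le(\nu+\delta)\E(2\ell-b)^2-4pb\sigma\nu+b^2\nu.
\]
Subtract $\E[\ell^2\nu']=4\nu\E\ell^2-2p\E[(x-\Delta)\ell^2]$ and expand. With $A=a-2p\sigma$, the result is
\[
\E[\ell^2\delta']\le\delta\big\{(A+a-b)^2+4\sigma^2(\nu+q)\big\}+2\nu(b-a)^2+4pa\sigma q+2p\sigma^2\E[\Delta^2(x-\Delta)].
\]
The minimum over $b$ of $\delta(A+a-b)^2+2\nu(b-a)^2$ is $-A^2\Psi_2$. Take expectations in~\eqref{eq:hyp1} and use $\ph'(x)+xw=-\ph(x)$. The cubic terms cancel, and we obtain
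\[
(1-p)\big(W-\ph(x)\big)\ge\tau px-\E c+(w+\tau-4pa\sigma-4\sigma^2\delta)q-4\sigma^2\nu\delta+A^2\Psi_2.
\]
By~\eqref{eq:hyp2}, we may replace $q$ by $\Psi_1$. Since $-\delta(\Psi_1+\nu)=\nu\Psi_1$, the last three terms become $J\Psi_1+A^2\Psi_2$. Finally, $J\ge4\sigma^2(\delta+\nu)\ge0$, and the second formula for $K$ follows from $\nu+p^2=px$.
\end{proof}

\section{Proof of Theorem~\ref{thm:key}}\label{app:key}
Write $W=\ph(p)V_s(\eps)$. If $n=0$, then $W=\ph(x)$ and $\nu=\delta=0$, so assume $n\ge1$. The maximum of $-h^2\delta-4\nu(h-H_s(x))^2$ over all real $h$ is $H_s(x)^2\Psi_4$. It therefore suffices to prove
\begin{equation}\label{eq:strong}
W\ge\ph(x)+\rho_s(x)+H_s(x)^2\Psi_4.
\end{equation}
When $x<2$ and $\delta\ge0$, it also suffices to prove
\begin{equation}\label{eq:weak}
W\ge\ph(x)-\Lambda_s(x)^2\delta.
\end{equation}

\paragraph{A reduction for $x\ge2$.}
Write $x=2+t$, so that $t$ is a multiple of $p$. For $x=4$, the right hand side of~\eqref{eq:strong} is zero. Otherwise $2-t\ge p$, and Lemma~\ref{lem:phi}(4) gives $\ph(x)+\rho_s(x)\le-2t\wh(x)$. Since $W\ge0$ and $H_s(x)^2\le g_s\wh(x)$, we may assume that
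\begin{equation}\label{eq:nontrivial}
H_s(x)^2\Psi_4>2t\wh(x),\qquad\text{and hence}\qquad\Psi_4>2t/g_s.
\end{equation}
Then $\delta<0$, and $U\ge1$ gives
\begin{equation}\label{eq:cap}
\Psi_4\le\tfrac43|\delta|\le\tfrac43p(2+t-2p).
\end{equation}
So $t<\frac23pg_s(2+t-2p)$. The values of $pg_s$ are $1/3,4/9,1/3$ for $s=1,2,3$, and at most $2/9$ afterwards. Apart from $t=0$, the only cases that remain are
\begin{equation}\label{eq:list}
s=2,\ t\in\{\tfrac14,\tfrac12\};\qquad s=3,\ t\in\{\tfrac18,\tfrac14,\tfrac38\};\qquad s\ge4,\ p\le t<0.35.
\end{equation}

\paragraph{The case $s=1$.}
If $n=1$, then $W=\ph(1)$ and $\delta=0$, and the statement on equality is trivial.

If $n=2$, then $U=2/(1+\E\eps_1\eps_2)$, $W=\ph(1)/U$, and $\delta=(U-2)/4$. Here $\ph(3/2)<0.105$ and $0.0752\le\Lambda_1(3/2)^2\le H_1(3/2)^2\le0.08$. For $U\ge2$,
\[
W+\Lambda_1(3/2)^2\delta\ge\ph(1)/U+0.0188(U-2)\ge2\sqrt{0.0188\,\ph(1)}-0.0376>0.109,
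\]
which gives~\eqref{eq:weak}. For $U<2$, convexity gives $W\ge0.144+0.072(2-U)$, while $\Psi_4\le(2-U)/3$. This gives~\eqref{eq:strong}.

If $n=3$, then $x=2$, and we may assume $\delta<0$. The number $n'$ of coordinates equal to $1$ satisfies $1\{n'=0\}\ge(n'-1)(n'-3)/3$. Hence
\[
V_1\ge\frac{\E(\sum_j\eps_j)^2-3}{12}\ge\frac{9/U-3}{12}\ge\frac{3-U}{12}=\frac{|\delta|}3.
\]
So $W\ge0.19|\delta|\ge H_1(2)^2\Psi_4$. The reduction above covers $n\ge4$.

\paragraph{Notation for the induction step.}
Let $s\ge2$, and assume~\eqref{eq:key} at level $s-1$. Write
\[
H=H_{s-1},\qquad\Lambda=\Lambda_{s-1},\qquad\lambda=\lambda_{s-1},\qquad\mu=pg_{s-1},\qquad G=(1-p)H_s(x)^2.
\]
The functions $w$ and $\wh$ are evaluated at $x$ unless an argument is shown. For $s=2,3,4,5$, the values of $\mu$ are $1/6,2/9,1/6,1/9$, and they decrease afterwards. By Lemma~\ref{lem:G}(1),
\begin{equation}\label{eq:plambda}
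p\lambda^2\le\mu w(2)/4\le w(2)/18<0.00402,\qquad\text{and}\qquad p\lambda^2<0.00301\ \text{ if }s=2.
\end{equation}
The same lemma and~\eqref{eq:G} at $x=2$ give
\begin{equation}\label{eq:lambda}
(1-0.7\mu)\frac{w(2)}4\le(1-p)\lambda_s^2-(1-2p)\lambda^2\le\frac{w(2)}4.
\end{equation}
Only $x\le5/2$ needs to be considered. Whenever $x'\le4$ and $\ell\ge\Lambda(x')$, the induction hypothesis with $h=\ell$ and Lemma~\ref{lem:phi}(2) yield
\begin{equation}\label{eq:ind}
W'\ge\ph(x)+\ph'(x)\Delta+w\Delta^2+\kappa\Delta^2(x-\Delta)+\rho_{s-1}(x')-\ell^2\delta'-8px'\big(\ell-H(x')\big)^2.
\end{equation}
By Lemma~\ref{lem:G}(2), all chord slopes of $H$ lie in $[-4\lambda/3,-\lambda]$, and
\begin{equation}\label{eq:HL}
0\le H(x')-\Lambda(x')\le\lambda(2-x')_+/3.
\end{equation}
We apply Lemma~\ref{lem:step} in three cases.

\paragraph{Case 1: $x<2$ and $\delta\le5p/2$.}
Take $a=H(x)$ and $\sigma=(H(x)-H(2x))/x$, so that $\ell$ is the chord of $H$ through $x$ and $2x$, evaluated at $x'$. Since $\sigma\ge\lambda$ and $x'\le2x$, we have $\ell\ge\Lambda(x')$. With $y=2-x$,
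\[
\sigma\le\lambda(1+y/3),\qquad a\le\lambda(2+4y/3).
\]
The bounds on the slopes give $|\ell-H(x')|\le\lambda|\Delta|/3$ for $\Delta\le0$, and $|\ell-H(x')|\le\lambda\Delta(x-\Delta)/(3x)$ for $\Delta\ge0$. In both cases,
\begin{equation}\label{eq:penalty}
8px'\big(\ell-H(x')\big)^2\le\tfrac89p\lambda^2\Delta^2(x-\Delta).
\end{equation}
Moreover, by~\eqref{eq:plambda},
\[
\kappa-2p\sigma^2-\tfrac89p\lambda^2\ge0.018+0.0109y-p\lambda^2(26+16y)/9\ge p/36,
\]
because the middle expression exceeds $0.009$ for $s=2$ and $0.006$ for $s\ge3$. Inequality~\eqref{eq:ind} thus gives~\eqref{eq:hyp1} with $\tau=c=0$, and leaves the unused terms
\begin{equation}\label{eq:spare}
\frac p{36}\big\{\Delta^2(x-\Delta)+(x'-2)_+^2\big\}.
\end{equation}
Condition~\eqref{eq:hyp2} holds for every $\tau\ge0$, since
\[
4pa\sigma+10p\sigma^2\le p\lambda^2(1+y/3)(18+26y/3)\le\tfrac92p\lambda^2(2+y)^2\le\wh\le w.
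\]

Suppose first that $x\le1$. With $\tau=0$, the recursion~\eqref{eq:G} says exactly that $K=G$. Taking $-c$ to be~\eqref{eq:spare}, we get
\begin{equation}\label{eq:strict}
(1-p)\big(W-\ph(x)\big)\ge G\Psi_2+\frac p{36}\E[\Delta^2(x-\Delta)],
\end{equation}
which implies~\eqref{eq:strong}.

Suppose next that $1<x<2$, and let $\beta=1-1/x\le1/2$. The function $x'\mapsto(2x-x')+(x'-2)_+^2/x^2$ is non-increasing on $[0,2x]$ and equals $4\beta^2$ at $2x$. Since $|\Delta|\le x$, the quantity~\eqref{eq:spare} is at least $\tau\Delta^2$ with $\tau=p\beta^2/9$. Apply Lemma~\ref{lem:step} with this $\tau$ and $c=0$. By~\eqref{eq:G} and Lemma~\ref{lem:G}(3),
\[
|K-G|\le\tau+\frac{4p}x\big|H(2x)^2-G_{s-1}(2x)\big|\le p\beta\big(\tfrac1{18}+0.12g_{s-1}\big).
\]
The number $p(\frac1{18}+0.12g_{s-1})^2$ is less than $0.0047$ for $s=2$ and less than $0.0091$ for $s\ge3$. In both cases it is less than $0.0046m_s\le2G/27$. Hence $(K-G)^2\le\frac23G\tau$. Using $px\ge\nu$ and $\Psi_2-\Psi_4\ge\frac23\nu z^2$, we conclude that
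\[
\tau px+K\Psi_2-G\Psi_4\ge\nu\big\{\tau+2(K-G)z+\tfrac23Gz^2\big\}\ge0.
\]
This proves~\eqref{eq:strong}.

\paragraph{Case 2: $x<2$ and $\delta>5p/2$.}
We prove~\eqref{eq:weak}. Since $W\ge0$, we may assume $\delta<\ph(x)/\Lambda_s(x)^2$. Take $a=\Lambda(x)$, $\sigma=\lambda$, and $\tau=0$, so that $\ell=\Lambda(x')$. By~\eqref{eq:HL} and $x'(2-x')_+^2\le32/27$, the quantity subtracted last in~\eqref{eq:ind} is at most $c:=1.06p\lambda^2$. Since $\kappa\ge2p\lambda^2$, condition~\eqref{eq:hyp1} holds.

To check~\eqref{eq:hyp2}, note that~\eqref{eq:plambda} and~\eqref{eq:lambda} give $(1-p)(\lambda_s^2-\lambda^2)\ge(1-1.7\mu)w(2)/4$. Also $\mu(1.7+1.5g_{s-1})\le1$, the largest value being $0.970\ldots$ at $s=3$. Hence
\[
\lambda_s^2/\lambda^2\ge1+(1-1.7\mu)/g_{s-1}\ge1+1.5\mu.
\]
Let $v=4/(4-x)$, so that $v(2-v)=8(2-x)/(4-x)^2$. Lemma~\ref{lem:phi}(1), the bound $w\ge\wh$, and $\mu\le2/9$ give
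\[
\frac{4pa\sigma+4\sigma^2\delta}{w}\le\mu v+\frac{v(2-v)}{1+1.5\mu}\le\frac{v(2+4\mu/3-v)}{1+1.5\mu}\le\frac{(1+2\mu/3)^2}{1+1.5\mu}\le1.
\]

Lemma~\ref{lem:step} therefore applies. Since $32-12x\ge2(4-x)^2$ on $[0,2]$,
\[
0\le K=w+\lambda^2(4-x)^2-p\lambda^2(32-12x)\le(4-x)^2\Big\{\frac{49}{36}\cdot\frac{w(2)}4+(1-2p)\lambda^2\Big\}.
\]
From $\nu\le2p$ and $\delta>5p/2$, we get $-\Psi_2\le\frac8{13}\delta$ and $c\le0.11\lambda^2(4-x)^2\delta$. Now $\frac8{13}\cdot\frac{49}{36}\le1-0.7\mu$ and $0.11\le\frac5{13}(1-2p)$. So~\eqref{eq:lambda} gives $c-K\Psi_2\le(1-p)\Lambda_s(x)^2\delta$, which proves~\eqref{eq:weak}.

\paragraph{Case 3: $x=2+t\ge2$.}
We may assume~\eqref{eq:nontrivial}, so that $t\le1/2$. Take $a=\Lambda(x)$, $\sigma=\lambda$, $\tau=-t/25$, and $c=0$.

We first check~\eqref{eq:hyp1}. For $x'\le4$, inequality~\eqref{eq:HL} implies~\eqref{eq:penalty}, and $\kappa\ge0.0125\ge\frac{26}9p\lambda^2$. So~\eqref{eq:hyp1} follows from~\eqref{eq:ind}. For $x'=4+y$ with $0<y\le2t$, we use instead
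\[
W'\ge0\ge\ph(x')-\ell^2\delta'-\{\ph(x')+\ell^2\nu'\}.
\]
By Lemma~\ref{lem:phi}(3) and $\ell^2\nu'\le10p\lambda^2y^2$, the term in braces is at most $0.0722y+0.0473y^2$. The ratio of this bound to $\Delta^2=(2-t+y)^2$ increases on $[0,2t]$. At $y=2t$, it equals $t(0.1444+0.1892t)/(2+t)^2\le t/25$. Lemma~\ref{lem:phi}(2) now gives~\eqref{eq:hyp1}.

Next, Lemma~\ref{lem:G} gives
\begin{equation}\label{eq:wtau}
w+\tau\ge\wh-t/20\ge0.072-0.123t.
\end{equation}
By~\eqref{eq:nontrivial} and~\eqref{eq:cap}, $|\delta|\ge3t/(2g_s)$. Since $g_{s-1}/g_s\ge3/8$,
\[
4pa\sigma+4\sigma^2\delta\le w(2)\big(\mu(2-t)-\tfrac9{16}t\big)_+\le0.0722\big(\tfrac49-0.78t\big).
\]
For $t\le1/2$, this is less than the right hand side of~\eqref{eq:wtau}. So~\eqref{eq:hyp2} holds, and Lemma~\ref{lem:step} applies with
\[
J=w+\tau+4p\lambda^2(2t-p),\qquad K=w+\tau+\lambda^2(2-t)^2-p\lambda^2(8-12t).
\]
By~\eqref{eq:lambda}, $G\le\wh+(1-2p)\lambda^2(2-t)^2$. Since $2(2-t)^2\ge8-12t$, we get $K-G\ge-t/20$. If $t=0$, then~\eqref{eq:strong} follows, because $K\ge G$ and $\Psi_2\ge\Psi_4>0$.

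Now let $t\ge p$, so that $J\ge\wh-t/20>0$. Put $\zeta=\Psi_4/(4\nu)=z/(2+z)\in(0,1/3)$. By~\eqref{eq:Psi},
\[
K\Psi_2+J(\Psi_1-\Psi_2)-G\Psi_4=\frac{\Psi_4}{1-\zeta}\Big\{K-G+G\zeta+\frac{2J\zeta}{1-3\zeta}\Big\}.
\]
To prove~\eqref{eq:strong}, it suffices to show that this is at least $-\tau px+\rho_s(x)=tp(x/25+t/72)$. By~\eqref{eq:nontrivial}, we have $\Psi_4>2t/g_s$, $\zeta>\zeta_0:=t/(2g_s\nu)$, and $G\zeta\ge m_s\wh\zeta_0$. It is thus enough to verify that
\begin{equation}\label{eq:final}
\frac1{1-\zeta_0}\Big\{m_s\wh\zeta_0+\Big(\wh-\frac t{20}\Big)\frac{2\zeta_0}{1-3\zeta_0}-\frac t{20}\Big\}~\ge~\frac{pg_s}2\Big(\frac{2+t}{25}+\frac t{72}\Big)
\end{equation}
in the cases~\eqref{eq:list}, where $\nu=p(2+t-p)$. For $s\le3$, direct evaluation gives the following.
\begin{center}
\begin{tabular}{l|ccccc}
$(s,t)$&$(2,1/4)$&$(2,1/2)$&$(3,1/8)$&$(3,1/4)$&$(3,3/8)$\\\hline
$\zeta_0$&$9/64$&$1/4$&$3/32$&$3/17$&$1/4$\\
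left side at least&0.0217&0.0263&0.0248&0.0514&0.0891\\
right side at most&0.0208&0.0238&0.0145&0.0156&0.0168
\end{tabular}
\end{center}
For $s\ge4$, we have $t<0.35$, $\wh\ge0.049$, and $pg_s\le2/9$. The right hand side of~\eqref{eq:final} is then less than $0.011$. Since $t\ge p$, we have $m_s\zeta_0\ge(1-p)/4\ge15/64$, so the first term in braces exceeds $0.0114$. Since $2\zeta_0\ge1.9t$ and $\wh-t/20\ge0.031$, the second term exceeds $t/20$. This proves~\eqref{eq:final} and completes the induction.

\paragraph{The statement on equality.}
Let $s\ge2$, $x\le1$, and $W=\ph(x)-H_s(x)^2\delta$. Lemma~\ref{lem:G}(2) gives $H_s(x)>\Lambda_s(x)$, so~\eqref{eq:weak} rules out Case 2. In Case 1, inequalities~\eqref{eq:strict} and $\Psi_2\ge-\delta$ force $\Delta\in\{0,x\}$ almost surely. This means $Y\in\{-1,n\}$.\qed

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
Let $\mathcal{A}_t$ be the set of coordinates that are constant in $S^{(1)},\ldots,S^{(t)}$, and let $N_t=|\mathcal{A}_t|$. With the convention $0^0=1$, define
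\[
Z_t=\E\big(1-2^{t-B}\big)^{N_t}.
\]
The coverage is $Z_B$. Since $\E N_{B-L}=y2^L$, Jensen's inequality gives $Z_{B-L}\ge(1-2^{-L})^{y2^L}$.

Fix $t<B$ and put $a=2^{t+1-B}$. For a set $T$ of coordinates, let $f_T(z)=2^{|T|}\P(S_T=z)$. Condition on the first $t$ sign vectors, and write $\E_t$ for the conditional expectation. By symmetry, $N_{t+1}$ and $N_t-N_{t+1}$ have the same conditional distribution. Hence
\begin{align*}
\E_t(1-a)^{N_{t+1}}&=\E_t\prod_{j\in\mathcal{A}_t}\big(1-a+a\,1\{S^{(t+1)}_j=S^{(1)}_j\}\big)\\
&=\sum_{T\subseteq\mathcal{A}_t}(a/2)^{|T|}(1-a)^{N_t-|T|}f_T(S^{(1)}_T).
\end{align*}
Replacing every $f_T$ by $1$ turns this sum into $(1-a/2)^{N_t}$, and $f_T=1$ already holds for $|T|\le1$. The probability that $T\subseteq\mathcal{A}_t$ and $S_T^{(1)}=z$ is $(2^{-|T|}f_T(z))^t$. Using $f^t(1-f)_+\le1/(et)$, we obtain, with $p=2^{1-B}$,
\[
Z_t-Z_{t+1}\le\sum_{|T|\ge2}(a/2)^{|T|}\sum_{z\in\{-1,1\}^T}\big(2^{-|T|}f_T(z)\big)^t\big(1-f_T(z)\big)_+\le\frac1{et}\sum_{|T|\ge2}p^{|T|}\le\frac{e^y-1-y}{et}.
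\]
Summing over $B-L\le t<B$ proves the inequality. Taking $L=\lfloor\sqrt B\rfloor$ shows that the worst-case coverage has limit inferior at least $e^{-y_0}$. Independent coordinates give $(1-p)^d\to e^{-y_0}$.\qed

\end{document}
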